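# Short Runs of the Adaptive Approximation Algorithm for Copositive Programs Are Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm of Bundfuss and Dür solves a copositive program by refining a simplicial partition adaptively. We ask how close a refinement rule can come to the best partition for the given program. As in their implementation, one step splits all simplices that contain the new vertex.

For a program of order $n$ with an optimal solution, fewer than $2^n$ radial subdivisions suffice to make the inner bound exact. We prove that, for every $\delta>0$, it is NP-hard to distinguish two kinds of programs. The algorithm solves those of the first kind with at most $n/2$ midpoint bisections, if ties between longest active edges are broken well. For the second kind, any improvement of the initial inner bound takes $2^{(1-\delta)n}$ radial subdivisions. A similar gap, with base $3^{1/3}$, holds for arbitrary simplicial partitions. Under the exponential time hypothesis, every polynomial-time bisection rule therefore needs $2^{\Omega(n)}$ iterations on some programs for which $O(n)$ suffice.

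Without complexity assumptions, we also construct standard quadratic problems on which $O(n)$ bisections close the gap exactly, whereas every rule that bisects only active edges needs $2^{(1-\delta)n}$.

**Key words.** copositive programming, simplicial partition, adaptive refinement, hardness of approximation

**AMS subject classifications.** 90C05, 90C20, 90C60, 68Q17

## 1. Introduction

Let $\mathcal C$ be the cone of copositive matrices of order $n$, that is, of symmetric matrices $A$ with $x^TAx\ge0$ on the standard simplex $\Delta^S$. We consider programs

$$
\text{(CP)}\qquad \max\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\text{ for all }i,\ X\in\mathcal C\}.
$$

A simplicial partition $\mathcal P$ of $\Delta^S$, with vertex set $V_{\mathcal P}$ and edge set $E_{\mathcal P}$, defines the polyhedral cones

$$
\begin{aligned}
\mathcal O_{\mathcal P}&=\{A: v^TAv\ge0\text{ for all }v\in V_{\mathcal P}\},\\
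\mathcal I_{\mathcal P}&=\{A\in\mathcal O_{\mathcal P}: u^TAv\ge0\text{ for all }\{u,v\}\in E_{\mathcal P}\}.
\end{aligned}
$$

They satisfy $\mathcal I_{\mathcal P}\subseteq\mathcal C\subseteq\mathcal O_{\mathcal P}$. Substituting them for $\mathcal C$ gives linear programs $(\mathrm{ILP}_{\mathcal P})$ and $(\mathrm{OLP}_{\mathcal P})$, whose values are the *inner* and the *outer bound*.

Bundfuss and Dür [8] start from $\mathcal P=\{\Delta^S\}$ and bisect edges until the two bounds are close. An edge $\{u,v\}$ is *active* if $u^TXv=0$ at the computed solution $X$ of $(\mathrm{ILP}_{\mathcal P})$. Their implementation bisects a longest active edge at its midpoint. We call this the *standard rule*.

Adaptivity pays off on programs that admit a small partition, provided that the rule finds one. It is therefore natural to look for an efficient rule whose iteration count is always within a moderate factor of the best possible count for the same program. We show that no such rule exists unless P = NP.

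Our main result, Theorem 4.2, is that the following two cases are NP-hard to distinguish, even for programs with a bounded feasible set and a strictly feasible point.

- With suitable tie-breaking, the standard rule closes the gap after at most $n/2$ bisections.
- No sequence of fewer than $2^{(1-\delta)n}$ radial subdivisions improves the initial inner bound.

The base $2$ is best possible, since fewer than $2^n$ radial subdivisions always make the inner bound exact. A second family gives an exponential gap for all simplicial partitions, however they are generated. Finally, Theorem 5.1 shows unconditionally that restricting attention to active edges can raise the cost of closing the gap from $O(n)$ to $2^{(1-\delta)n}$ bisections.

**1.1. Notation.** We write $e_i$ for the unit vectors and $E$ for the all-ones matrix. Lengths are Euclidean. For an inner bound $s$ and an outer bound $s'$, the *relative gap* is $(s'-s)/(1+|s|+|s'|)$.

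Let $\mathcal P$ be a face-to-face partition, and identify faces with their vertex sets. A point $w\notin V_{\mathcal P}$ lies in the relative interior of a unique face $\tau$, its *carrier*. The *subdivision step* at $w$ replaces every simplex $\sigma\supseteq\tau$ by the simplices $(\sigma\setminus\{v\})\cup\{w\}$, $v\in\tau$. This is the radial subdivision of [8], applied to all simplices containing $w$. It is a *bisection* if $\tau$ is an edge, as in [8, section 5.1].

Each step adds one vertex and keeps the partition face-to-face. It has three further properties:

- **(S1)** A face that does not contain $\tau$ remains a face.
- **(S2)** If $\sigma\supseteq\tau$ was a face, then $(\sigma\setminus\tau)\cup\{w\}$ is a face.
- **(S3)** Every new edge has the form $\{w,v\}$, where $\tau\cup\{v\}$ was a face.

Unless stated otherwise, sequences of steps start from $\{\Delta^S\}$.

**1.2. Relations to previous work.** The accuracy of uniform polyhedral approximations of $\mathcal C$ was analyzed by Bomze and de Klerk [7] and by Yıldırım [19]. Dickinson [9] examined which partitioning schemes are exhaustive. Stronger tests on the individual simplices appear in [18] and recently in [1]. We know of no earlier hardness result that measures a rule against the best partition for the same copositive program. The co-NP-completeness of copositivity [16] does not give one, because it says nothing about the instances that have small partitions.

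The closest results concern other certificates. Finding short proofs is NP-hard for resolution, by Atserias and Müller [5], and for cutting planes, by Göös et al. [13]. Gläser and Pfetsch [12] showed that the size of a smallest variable-disjunction branch-and-bound tree for a binary program in $n$ variables cannot be approximated in polynomial time within $2^{(1/2-\delta)n}$, unless P = NP. In our setting the gap extends from linear size to essentially the universal upper bound. The short certificate is moreover a run of the published algorithm.

The reduction borrows from coding theory. It uses the expander codes of Sipser and Spielman [17] with the local relaxation of Feldman et al. [11]. Bits are grouped into expander neighborhoods as in [3]. The equivalence classes in Lemma 3.2 are inspired by the list recovery method of Guruswami and Indyk [14], and the conditioning there is Balas's disjunctive formulation [6]. We do not use the PCP theorem, and the order of our programs is linear in the number of clauses.

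**1.3. Outline of the paper.** Section 2 bounds the size of a partition that certifies a given matrix. Section 3 encodes a formula in a polytope of weighted graphs. Section 4 combines the two to prove the main theorem. Section 5 treats rules that use only active edges.

## 2. Bounds on the size of a partition

**2.1. An upper bound.** The following elementary fact is our benchmark. It is close in spirit to Dickinson's certificate [10], which uses at most one vector per principal submatrix.

**Proposition 2.1.** *Every $A\in\mathcal C$ lies in $\mathcal I_{\mathcal P}$ for some $\mathcal P$ generated by at most $2^n-n-1$ subdivision steps.*

*Proof.* Initially, call all vertices open. We close one vertex per round and maintain that every closed vertex $u$ satisfies $u^TAv\ge0$ for $v=u$ and for all neighbors $v$ of $u$.

Let $\mathcal K$ be the set of faces whose vertices are all open. Let $x$ minimize $x^TAx$ on their union, and let $\tau\in\mathcal K$ contain $x$ in its relative interior. Subdivide at $x$ unless it is already a vertex, and close $x$.

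If $v$ is now a neighbor of $x$, then $\tau\cup\{v\}$ was a face. If $v$ is closed, it was adjacent to all of $\tau$, so $v^TAx\ge0$. If $v$ is open, then $\tau\cup\{v\}\in\mathcal K$, and optimality of $x$ gives $x^TAv\ge x^TAx\ge0$. Thus the invariant is preserved.

Each round removes $\tau$ from $\mathcal K$ and adds nothing to it. Hence each face of $\Delta^S$ with at least two vertices causes at most one step. □

Applied to an optimal solution of (CP), the proposition yields an exact inner bound.

**2.2. Lower bounds.** A sign pattern alone can force a vertex.

**Lemma 2.2.** *Let $\{v_1,\dots,v_r\}$ be a face of a face-to-face partition. Suppose that $v_i^TAv_j\le0$ for all $i\ne j$, and that the pairs with strict inequality form a connected graph on $\{1,\dots,r\}$. If further subdivision steps lead to a partition $\mathcal P$ with $A\in\mathcal I_{\mathcal P}$, then $\mathcal P$ has a vertex in the relative interior of this face.*

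*Proof.* We maintain a partition of $\{1,\dots,r\}$ into blocks $J$, together with vertices $u_J$ in the relative interior of $\operatorname{conv}\{v_i:i\in J\}$, such that the $u_J$ form a face $\sigma$. We start with singletons.

Consider a step at $w$ with carrier $\tau$. If $\tau\not\subseteq\sigma$, we change nothing, by (S1). Otherwise we merge the blocks represented in $\tau$ and assign $w$ to their union, by (S2).

If two or more blocks remain at the end, connectedness gives blocks $J\neq J'$ with $u_J^TAu_{J'}<0$. This contradicts $A\in\mathcal I_{\mathcal P}$. □

*Example 2.3.* In the usual formulation of the clique problem, a positive inner bound requires a matrix in $\mathcal I_{\mathcal P}$ that is negative on all edges of the graph. By Lemma 2.2, each clique of size at least two then costs a step. The cliques of the instance Johnson 8-2-4 are the matchings of $K_8$, so at least $210+420+105=735$ steps are needed. The 946 iterations reported in [8] are thus within 30% of the minimum. We shall see that such performance cannot be guaranteed in general.

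Let $\omega=(\omega_{ij})$ be weights on the pairs of a set of $N$ nodes, and let $G(\omega)$ be the graph of pairs with positive weight. Define the symmetric matrix $T_k(\omega,t)$ of order $kN$ by

$$
x^TT_k(\omega,t)x=\sum_{i<j}\omega_{ij}\bigl(\xi_i(x)-\xi_j(x)\bigr)^2+t\|x\|_2^2,
\qquad \xi_i(x)=\sum_{\alpha=1}^k x_{(i,\alpha)}.
$$

**Lemma 2.4.** *Let $D\ge2$ and $\eta\ge3(1+\ln(D+1))/(D+1)$. Let $A$ have a principal submatrix $T_1(\omega,t)$ with $\omega\ge0$. Suppose that a node set $U$ induces a connected subgraph of $G(\omega)$ with minimum degree at least $D$. Then at least $2^{(1-\eta)|U|}$ subdivision steps are needed to achieve $A\in\mathcal I_{\mathcal P}$.*

*Proof.* The subgraph has a dominating set of size at most $|U|(1+\ln(D+1))/(D+1)$; see [4, Theorem 1.2.2]. As long as a dominating set is disconnected, two of its components can be joined by adding at most two nodes. So there is a connected dominating set with between $2$ and $\eta|U|$ nodes.

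Each of its supersets in $U$ is connected. The off-diagonal entries of $T_1(\omega,t)$ are $-\omega_{ij}$, so by Lemma 2.2 each such superset is the support of a new vertex. □

For arbitrary partitions we use approximate zeros instead of signs.

**Lemma 2.5.** *Let $A$ have order $n$ and a principal submatrix $T_3(\omega,t)$ with $\omega\ge0$ and $0\le t<\beta/n^6$. Suppose that the pairs of weight at least $\beta$ within a node set $U$ form a connected graph on $U$. Then every simplicial partition $\mathcal P$ with $A\in\mathcal I_{\mathcal P}$ has at least $3^{|U|}$ vertices.*

*Proof.* Fix $j\in U$. For a map $\chi:\{1,\dots,N\}\to\{1,2,3\}$, let $x=\frac1N\sum_ie_{(i,\chi(i))}$. Then $x^TAx\le t$.

Write $x=\sum\lambda_vv$ in a simplex of $\mathcal P$. Since $\xi_j(x)=1/N$, one of the terms $u=\lambda_vv$ has $\xi_j(u)\ge n^{-2}$. All products between vertices of the simplex are nonnegative, so $u^TAu\le x^TAx\le t$.

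Suppose that $\xi_i(u)=0$ for some $i\in U$. Along a path from $j$ to $i$, the value of $\xi$ changes by at least $n^{-3}$ across some pair of weight at least $\beta$. This gives $u^TAu\ge\beta/n^6>t$, a contradiction.

Hence $\xi_i(v)>0$ for all $i\in U$. The support of $v$ lies in that of $x$, so $v$ determines $\chi$ on $U$. □

## 3. A polytope of weighted graphs

Let $\varphi$ be a 3-CNF formula with $m$ clauses. We construct a polytope of weighted graphs that contains a matching if $\varphi$ is satisfiable. Otherwise, each of its members has a connected subgraph of large minimum degree on almost all nodes.

A $d$-regular graph is a *$\lambda$-expander* if its nontrivial adjacency eigenvalues have absolute value at most $\lambda d$. For every fixed even $d\ge4$, a $d$-regular $(3/\sqrt d)$-expander of any sufficiently large order can be constructed in polynomial time [2, Theorem 1.3].

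For a vertex set $U$, let $\rho(U)$ be the fraction of all vertices that lie in $U$, and let $\rho_v(U)$ be the fraction of the neighbors of $v$ that lie in $U$. The eigenvalue bound, applied to the centered indicator vector of $U$, gives

$$
\operatorname{avg}_v\bigl(\rho_v(U)-\rho(U)\bigr)^2\le\lambda^2\rho(U). \tag{3.1}
$$

**3.1. Many fractional coordinates.** A *constraint* on the bits $1,\dots,M$ is a set $S$ of bits together with a relation $R\subseteq\{0,1\}^S$. A *fractional solution* of a system of constraints is a point $x\in[0,1]^M$ with $x|_S\in\operatorname{conv}R$ for each constraint. Put $\gamma=1/800$.

**Lemma 3.1.** *From $\varphi$ one can compute in polynomial time a system of $O(M)$ constraints of bounded arity on $M$ bits, with $m\le M=O(m)$, such that the following hold.*

(a) *If $\varphi$ is satisfiable, the system has a solution in $\{0,1\}^M$.*

(b) *Otherwise, every fractional solution has at least $\gamma M$ coordinates in $(0,1)$.*

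*Proof.* Let $d_0=14400$. The binary entropy of $1/20$ is below $0.3$. By the Gilbert–Varshamov bound, there is a binary linear code of length $d_0$ and minimum distance at least $d_0/20$ that is defined by $0.3d_0$ parity checks.

Repeating clauses if necessary, we may assume that $m$ is large. Take a $d_0$-regular $\frac1{40}$-expander on $m$ vertices. Its $M=d_0m/2$ edges are the bits. At each vertex, require that the incident bits form a codeword.

The solutions form a linear space over $\mathbb F_2$ of dimension at least $0.2d_0m\ge3m$. Gaussian elimination therefore finds bits, one for each variable of $\varphi$, on which the solutions take all combinations of values. Impose the clauses of $\varphi$ on these bits. The resulting system has a 0/1 solution exactly when $\varphi$ is satisfiable.

For (b), let $x$ be a fractional solution, and let $U$ be the set of endpoints of edges with a fractional value. Then $U\ne\emptyset$. At each $v\in U$, the point $x$ mixes at least two codewords, so at least $d_0/20$ incident edges are fractional. Thus $\rho_v(U)\ge1/20$ on $U$, and (3.1) gives $\rho(U)\ge1/20-1/40=1/40$. The number of fractional edges is at least $|U|d_0/40\ge M/800$. □

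**3.2. Many atoms.** Fix a rational $\eta\in(0,\frac14]$ and an integer $D\ge2$. Choose an even $d$ such that $\lambda=3/\sqrt d$ satisfies

$$
\lambda\le\eta\qquad\text{and}\qquad\lambda^2\le\eta\gamma^22^{-D}. \tag{3.2}
$$

Again we may assume that $m$ is large. Let $H$ be a $d$-regular $\lambda$-expander whose vertices are the $M$ bits, and let $W_v$ be the neighborhood of $v$. The *labels* of $v$ are the $L=2^d$ elements of $\{0,1\}^{W_v}$.

A *local vector* $f$ is a nonnegative vector with the following parts:

- a scalar $f_0$ and a point $x\in\mathbb R^M$;
- for each constraint $(S,R)$, weights $\pi(b)$, $b\in R$, with $\sum_b\pi(b)=f_0$ and $\sum_b\pi(b)b=x|_S$;
- for each $v$, weights $\mu_v(a)$ on its labels with $\sum_a\mu_v(a)=f_0$ and $\sum_a\mu_v(a)a=x|_{W_v}$.

Let $z$ consist of a local vector $f$, a local vector $f^{v,a}$ for each $v$ and each label $a$ of $v$, and nonnegative numbers $\mu_{uv}(a,b)$ for each edge $uv$ of $H$ and all labels $a$ of $u$ and $b$ of $v$. We require

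$$
\sum_af^{v,a}=f,\qquad \mu_v^{v,a}(a)=f_0^{v,a},\qquad
\sum_b\mu_{uv}(a,b)=\mu_u(a),\qquad\sum_a\mu_{uv}(a,b)=\mu_v(b).
$$

Together these conditions read $z\ge0$, $Bz=0$, where $B$ has entries $0,\pm1$. The vector $z$ has $O(M^2)$ coordinates. Put $z_0=f_0$, and note that under these conditions $z_0=0$ forces $z=0$. Let

$$
\mathcal Z=\{z\ge0: Bz=0,\ z_0=1\}.
$$

A 0/1 solution of the constraint system gives a point of $\mathcal Z$ in which all $\mu_v$ and $\mu_{uv}$ are point masses.

Given $z\in\mathcal Z$, an *atom* of $v$ is a label $a$ with $\mu_v(a)>0$. We call $v$ *rich* if it has more than $D$ atoms.

**Lemma 3.2.** *If $\varphi$ is unsatisfiable and $z\in\mathcal Z$, then the rich vertices induce a subgraph of $H$ that has a component with at least $(1-3\eta)M$ vertices.*

*Proof.* Call two bits twins if they lie in a common set $W_u$ and agree in every atom of $u$. Consider the classes $J$ of the equivalence relation generated by the twins. Summing (3.1) over the classes gives

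$$
\operatorname{avg}_v\sum_J\bigl(\rho_v(J)-\rho(J)\bigr)^2\le\lambda^2. \tag{3.3}
$$

Suppose that $v$ is not rich. Then $W_v$ meets at most $2^D$ classes. Choose $a$ with $f_0^{v,a}>0$, and let $x'$ and $\mu'_u$ be the parts of $f^{v,a}/f_0^{v,a}$.

Since $f^{v,a}\le f$, each $\mu'_u$ is supported on atoms of $u$. Hence the fractional solution $x'$ is constant on every class. It equals $a$ on $W_v$, so it is integral on every class that meets $W_v$.

By Lemma 3.1(b), the values $\rho(J)$ of these classes sum to at most $1-\gamma$. Their values $\rho_v(J)$ sum to $1$. By the Cauchy–Schwarz inequality, the inner sum in (3.3) is at least $\gamma^22^{-D}$ for this $v$. In view of (3.2), at most $\eta M$ vertices are not rich.

Now split the rich vertices into sets $U,U'$ with no edge between them. Then (3.1) gives $\rho(U)\rho(U')\le\lambda^2\le\eta^2$. The larger density is at least $3/8$, so the smaller is below $\eta$.

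Move components from $U'$ to an initially empty $U$, one at a time, until $\rho(U)\ge\eta$. The components moved before the last one have total density below $\eta$, and so do those never moved. The last component moved therefore has density at least $1-3\eta$. □

**3.3. From labels to graphs.** Number the labels of each vertex $0,\dots,L-1$, and fix a prime $p\ge dL^2$. Each vertex $v$ of $H$ receives a *cloud* of $2p$ nodes $(v,i)$ and $(v,i)'$, $i\in\mathbb Z_p$. The total number of nodes is $N=2pM$.

To the $dL$ pairs $(u,a)$, where $u\in W_v$ and $a$ is a label of $v$, assign distinct *ports*

$$
h_v(u,a)\in\{0,L,2L,\dots,(dL-1)L\}.
$$

Define weights $y(z)$ on pairs of nodes as follows.

- The pair $\{(v,i),(v,i+a)'\}$ has weight $\mu_v(a)$, unless $i=h_v(u,a)$ for some $u$.
- For each edge $uv$ of $H$, the pair $\{(u,h_u(v,a)),(v,h_v(u,b))\}$ has weight $\mu_{uv}(a,b)$.
- All other pairs have weight zero.

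Each $y_{ij}(z)$ is thus zero or a coordinate of $z$. The number of coordinates of $z$ is $O(M^2)$ and does not depend on $p$. We may therefore choose the constant $p$ so large that $N>D$ and $z$ has at most $\binom r2$ coordinates, where $r=\lfloor\eta N\rfloor-1$.

**Proposition 3.3.**

(a) *If $\varphi$ is satisfiable, then $y(z)$ is the incidence vector of a matching for some $z\in\mathcal Z$.*

(b) *Otherwise, for every $z\in\mathcal Z$, some set of at least $(1-3\eta)N$ nodes induces a connected subgraph of $G(y(z))$ with minimum degree at least $D$.*

*Proof.* (a) Take $z$ such that each $v$ has a single atom $a_v$. The pairs of the first kind with positive weight form a matching that misses the nodes $(v,h_v(u,a_v))$. The pairs of the second kind with positive weight match exactly these nodes. All these weights equal $1$.

(b) Let $v$ be rich, and omit $v$ from the names of its nodes. Consider the graph with all edges $\{i,(i+a)'\}$, where $a$ is an atom of $v$. It is regular of degree greater than $D$. It is connected, because the difference of two atoms generates $\mathbb Z_p$.

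The subgraph of $G(y(z))$ on the cloud arises from this graph by deleting the edges $\{h,(h+a)'\}$ with $h=h_v(u,a)$. These edges are pairwise disjoint, so all degrees remain at least $D$.

For such a deleted edge, choose two further atoms $b,c$. Its ends are joined by the walk

$$
h,\quad(h+b)',\quad h+b-c,\quad(h+a+b-c)',\quad h+a-c,\quad(h+a)'.
$$

The first edge of the walk is not deleted, since $b\ne a$. Each other edge contains $h+b-c$ or $h+a-c$. These are not ports, because distinct ports have cyclic distance at least $L$. So the cloud remains connected.

If $uv$ is an edge of $H$, some $\mu_{uv}(a,b)$ is positive, so the two clouds are adjacent. The clouds of the component from Lemma 3.2 form the required set. □

## 4. Hardness of finding a short run

**4.1. The programs.** Let $k\in\{1,3\}$ and $n=kN+r+1$. The variables are $z$ and a scalar $\theta$; let $\nu$ be their total number. Put

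$$
\beta=(2\nu)^{-\nu-1},\qquad\kappa_1=1,\qquad\kappa_3=\beta/n^6,
$$

and define

$$
s=z_0+2\theta,\qquad t=\kappa_k(1-s),\qquad\omega_{ij}=y_{ij}(z)+2\theta.
$$

Let $Y(z,\theta)$ be a symmetric matrix of order $r$ whose diagonal entries equal $\theta$. Its entries above the diagonal list the coordinates of $z$, padded with zeros. The program is

$$
(\mathrm{CP}_k)\qquad\max\ s\quad\text{s.t.}\quad Bz=0,\quad
X=T_k(\omega,t)\oplus Y(z,\theta)\oplus(t)\in\mathcal C.
$$

Every variable is an entry of $X$, so this program has the form (CP). It can be written down in polynomial time, and $m\le n=O(m)$. For $k=1$, the diagonal of $T_1$ is determined by requiring all its row sums to equal $t$, so only the coefficients $0,\pm1,\pm2$ are needed. For $k=3$, the coefficient $\kappa_3$ is exponentially small but has polynomial bit length.

**Lemma 4.1.** *The program $(\mathrm{CP}_k)$ has a bounded feasible set, a strictly feasible point, and optimal value $1$. For every simplicial partition, the outer bound is $1$ and the inner bound is at least $0$. Every feasible solution with $s>0$ satisfies $(z,\theta)/s\in\Pi$, where $\Pi$ is the polytope*

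$$
\Pi=\{(z,\theta): Bz=0,\ \theta\ge0,\ z_l\ge-\theta\text{ for all }l,\ z_0+2\theta=1\}.
$$

*Proof.* Copositivity of the principal submatrices of $Y$ of order at most two gives $\theta\ge0$ and $z_l\ge-\theta$ for all $l$. These inequalities imply $s\ge\theta\ge0$. Together with $Bz=0$ and $s=0$, they force $(z,\theta)=0$. Hence $\Pi$ is bounded. The last block of $X$ gives $s\le1$, so the feasible set is bounded as well.

Take $z=0$. For $\theta=1/4$, the matrix $X$ is positive definite. For $\theta=1/2$, it is positive semidefinite and has value $1$. For $\theta=0$, it is entrywise nonnegative and has value $0$. Finally, $e_n$ is a vertex of every partition, so each outer program contains the inequality $t\ge0$. □

**4.2. The main theorem.** Given $\delta\in(0,1)$, fix a positive rational $\eta\le\delta/5$, and then an integer $D$ that satisfies the hypothesis of Lemma 2.4.

**Theorem 4.2.** *For every $\delta\in(0,1)$, the programs $(\mathrm{CP}_1)$ and $(\mathrm{CP}_3)$ constructed from $\varphi$ have the following properties, where $n$ denotes the order of the program in question.*

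(a) *If $\varphi$ is satisfiable, then ties between longest active edges can be broken so that the standard rule closes the gap of $(\mathrm{CP}_k)$ after at most $kn/2$ bisections. This holds whichever optimal solutions of the inner programs are used.*

(b) *If $\varphi$ is unsatisfiable, the inner bound of $(\mathrm{CP}_1)$ is $0$ for every partition generated by fewer than $2^{(1-\delta)n}$ subdivision steps.*

(c) *If $\varphi$ is unsatisfiable, the inner bound of $(\mathrm{CP}_3)$ is less than $1/2$ for every simplicial partition with fewer than $3^{(1-\delta)n/3}$ vertices.*

*In particular, it is NP-hard to distinguish the behavior in* (a) *from that in* (b) *for $k=1$, and from that in* (c) *for $k=3$.*

*Proof.* (a) Take $z$ from Proposition 3.3(a) and $\theta=0$. This gives an optimal solution $X^*$ with $t=0$.

Let $F$ be the set of edges of $\Delta^S$ on which $X^*$ is negative. These are the edges $\{e_{(i,\alpha)},e_{(j,\alpha')}\}$ with $\{i,j\}$ in the matching, so $|F|\le k^2N/2\le kn/2$. The matching has no other edge at $i$ or $j$. Hence the midpoint $w$ of any member of $F$ satisfies $X^*w=0$.

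Suppose that only members of $F$ have been bisected so far. Then $X^*$ satisfies all inequalities defining $\mathcal I_{\mathcal P}$, except those of the remaining members of $F$.

Let $X$ be an optimal solution of $(\mathrm{ILP}_{\mathcal P})$ with value below $1$. If no remaining member of $F$ were active at $X$, a small move from $X$ towards $X^*$ would stay feasible and increase the value. So some member of $F$ is active. Its length is the diameter of $\Delta^S$, so the standard rule may select it. After at most $|F|$ such steps, the inner bound is $1$.

For (b) and (c), we first note that $\omega_{ij}\ge\theta\ge0$ on $\Pi$. If $\theta>0$, then $G(\omega)$ is complete. If $\theta=0$, then $z\in\mathcal Z$ and Proposition 3.3(b) applies. Thus, at every point of $\Pi$, some node set $U$ induces a connected subgraph of $G(\omega)$ with minimum degree at least $D$, and

$$
|U|\ge(1-3\eta)N\ge(1-4\eta)n/k. \tag{4.1}
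$$

The last inequality uses $n\le(1+\eta)kN$.

(b) Let $X\in\mathcal I_{\mathcal P}$ be feasible with $s>0$. Dividing $(z,\theta)$ by $s$ does not change $G(\omega)$. By Lemma 2.4 and (4.1), the number of steps is at least

$$
2^{(1-\eta)(1-4\eta)n}\ge2^{(1-\delta)n}.
$$

(c) Let $X\in\mathcal I_{\mathcal P}$ be feasible with $s\ge1/2$. The point $(z,\theta)/s$ is a convex combination of at most $\nu$ vertices of $\Pi$. Choose one of them with coefficient at least $1/\nu$, and let $\omega'$ be its weights.

This vertex solves a nonsingular integer system of order $\nu$ with coefficients of absolute value at most $2$. By Cramer's rule, every positive $\omega'_{ij}$ is at least $(2\nu)^{-\nu}$.

The weights are linear in $(z,\theta)$ and nonnegative on $\Pi$. Therefore $\omega_{ij}\ge\omega'_{ij}/(2\nu)\ge\beta$ on all edges of $G(\omega')$. Moreover, $0\le t\le\kappa_3/2<\beta/n^6$. Lemma 2.5, with the set $U$ that belongs to $\omega'$, gives

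$$
|V_{\mathcal P}|\ge3^{|U|}\ge3^{(1-\delta)n/3}.\qquad\square
$$

By Proposition 2.1, part (b) would be false with $2^n$ in place of $2^{(1-\delta)n}$.

**4.3. Consequences for refinement rules.** Call a program of order $n$ *easy* if it has a bounded feasible set and a strictly feasible point, and if some run of the standard rule closes its gap within $3n/2$ bisections.

We use the exponential time hypothesis (ETH) in the following equivalent form [15]: for some $c_0>0$, satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $O(2^{c_0m})$.

**Corollary 4.3.** *Consider a deterministic algorithm that, whenever it stops on a copositive program, lists the vertices of a simplicial partition with relative gap below $1/5$.*

(a) *If it stops in polynomial time on all easy programs, then* P = NP.

(b) *Under* ETH *there is a constant $c>0$, independent of the algorithm, such that its running time on easy programs is not bounded by $2^{cn}$ times a polynomial in the input length.*

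*Proof.* Take $\delta=1/2$, and let $K$ be such that $(\mathrm{CP}_3)$ has order $n\le Km$. In (b), choose $c<\min\{1/5,c_0/K\}$. Run the algorithm on $(\mathrm{CP}_3)$ for the supposed time bound.

If $\varphi$ is satisfiable, the program is easy and the algorithm stops. Suppose that $\varphi$ is unsatisfiable. A relative gap below $1/5$ requires an inner bound above $1/2$, and hence at least $3^{n/6}>2^{n/4}$ vertices. For large $m$, these cannot be listed within the time bound. We have thus decided satisfiability, in polynomial time in (a) and in time $O(2^{c_0m})$ in (b). □

In particular, consider a bisection rule that makes its $\ell$th choice in time polynomial in $\ell$ and the input length. The edge set can be updated as in [8, section 5.2], and the linear programs have at most $(n+\ell)^2$ inequalities. The total time is then polynomial in the input length and the number of iterations. Under ETH, every such rule needs $2^{\Omega(n)}$ iterations to reach relative gap below $1/5$ on infinitely many easy programs.

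## 5. Bisecting only active edges

The reduction uses the freedom of the inner program to choose $X$. In a standard quadratic problem,

$$
\min_{x\in\Delta^S}x^TQx=\max\{\lambda:Q-\lambda E\in\mathcal C\},
$$

this freedom is absent. The inner bound is the least value of $u^TQv$ over all edges $\{u,v\}$ and all vertices $u=v$. The active edges are those that attain it. We show that even the best rule that bisects only active edges can be almost as far from optimal as Proposition 2.1 permits a hard instance to be.

**Theorem 5.1.** *For every $\delta\in(0,1)$ there are positive semidefinite integer matrices $Q$ of arbitrarily large order $n$, with entries bounded in terms of $\delta$, for which the following hold.*

(a) *Some sequence of $O_\delta(n)$ bisections, each with ratio $1:1$ or $1:3$, makes the inner and outer bounds equal.*

(b) *Every sequence of bisections of active edges, at arbitrary points, needs at least $2^{(1-\delta)n}$ steps to do so.*

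*Proof.* Fix an integer $g$ with $g/(g+8)\ge1-\delta$, and let $R\ge1$. The matrix has an index $0$ whose row is zero. For $i=1,\dots,R$, it has a hub $h_i$, a set of $g$ leaves, and six indices $a_i,b_i,p_i,q_i,s_i,t_i$. Thus $n=R(g+7)+1$.

All diagonal entries other than $Q_{00}$ equal $g+10$. The nonzero off-diagonal entries are as follows.

| Value | Pairs of indices |
|---|---|
| $-3$ | $a_ib_i$ |
| $-2$ | $a_is_i,\ b_it_i$ |
| $-1$ | $a_ip_i,\ b_iq_i,\ h_ip_i,\ h_iq_i$, and $h_i$ with each of its leaves |
| $-1$ | $s_ih_{i+1},\ t_ih_{i+1}$ for $i<R$ |
| $+1$ | $b_is_i,\ a_it_i,\ p_is_i,\ q_it_i$ |

Without index $0$, the matrix is strictly diagonally dominant and hence positive definite. The outer bound is therefore always $0$, and the gap is closed exactly when $Q\in\mathcal I_{\mathcal P}$. Below we identify indices with unit vectors.

(a) For each $i$, bisect $\{a_i,s_i\}$ at $\tilde s_i=(a_i+3s_i)/4$ and $\{b_i,t_i\}$ at $\tilde t_i=(b_i+3t_i)/4$. From the table, $Q\tilde s_i$ and $Q\tilde t_i$ have no negative coordinate other than $h_{i+1}$.

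Put $e_0$ in a group of its own. For $i=1,\dots,R+1$, let group $i$ consist of $h_i$, its leaves, $a_i,b_i,p_i,q_i$, and $s_{i-1},t_{i-1},\tilde s_{i-1},\tilde t_{i-1}$, as far as these exist. Each group spans a face. The only pairs from different groups with a negative product are $\{a_i,s_i\}$ and $\{b_i,t_i\}$, and these are no longer edges.

Within each group, repeatedly bisect a longest edge at its midpoint, and add the new vertex to the group. By (S3), edges between different groups keep nonnegative products.

Each new edge within the group is at most $\sqrt3/2$ times as long as the bisected one, so the maximal length in the group tends to zero. The quadratic form is positive on the face spanned by the group. By uniform continuity, all its edges have positive products after finitely many steps.

Steps in one group do not affect the faces within another, and all groups except the first and the last are copies of each other. The number of steps per group therefore depends only on $g$.

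(b) For $u,v\in\Delta^S$ we have $u^TQv\ge-3$, with equality only if $\{u,v\}=\{a_i,b_i\}$ for some $i$. So the first $R$ steps bisect exactly these edges, at points $w_i=\alpha_ia_i+(1-\alpha_i)b_i$ with $0<\alpha_i<1$. By (S2), the $w_i$ and all unit vectors other than the $a_i,b_i$ then form a face.

We have

$$
w_i^TQs_i+w_i^TQt_i=(1-3\alpha_i)+(3\alpha_i-2)=-1.
$$

If $w_i^TQs_i<0$, select $q_i,w_i,s_i$. Otherwise $w_i^TQt_i<0$, and we select $p_i,w_i,t_i$. In addition, select all hubs and an arbitrary set of leaves.

Distinct selected vertices have nonpositive products. The negative products form a path through all hubs, with the chosen leaves attached. By Lemma 2.2, each of the $2^{gR}$ faces obtained in this way must receive a vertex in its relative interior. These vertices are distinct, and $gR\ge(1-\delta)n$. □

For midpoint bisection, part (b) also holds with a positive tolerance. In the proof of Lemma 2.2, the barycentric coordinates of $u_J$ on its block are then at least $2^{1-|J|}$. The negative products of selected vertices are at most $-1/2$. Hence the inner bound is at most $-2^{-n}$ as long as fewer than $2^{gR}$ steps have been made. For the scaled matrix $2^nQ$, the relative gap of the standard rule stays at least $1/2$ for that long.

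## 6. Conclusions

Some copositive programs are solved by a linear number of steps of the standard rule, yet under ETH no algorithm can find adequate partitions for all of them in subexponential time. Estimating the least number of radial subdivisions is NP-hard over essentially the whole range from $n$ to $2^n$. On general programs, a better selection rule therefore cannot secure the benefit that adaptivity offers in principle.

The following questions remain open.

- Is it NP-hard to find a near-optimal sequence of bisections for a single given matrix? For standard quadratic problems, we have only ruled out rules confined to active edges.
- Can the base $3^{1/3}$ in Theorem 4.2(c) be raised to $2$?
- Does a similar theorem hold when semidefinite tests are used on the simplices, as in [1, 18]? Our programs have positive semidefinite optimal solutions, so a different construction would be needed.
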